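\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newcommand{\suc}{\mathit{succ}}
\newcommand{\pre}{\mathit{pred}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{Tight Round Bounds for Minimizing the Longest Queue Length in Torus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile agents circulate on the rings of a directed torus with $n$ nodes. In every round, the switch at each node divides two units of green time between its incoming queues. Following Aliasgari, Englert and Morales-Ponce, we assume that the side is even, the ring directions alternate, and every ring has the same integer average queue length $k$. They reduce the longest queue of a saturated network to the bound $\phi$ given by its conflict cycles in $O(\sigma n)$ rounds, where $\sigma$ is the initial standard deviation of the queue lengths, and they ask how many rounds are needed. We show that $O(\sigma n^{3/4})$ rounds suffice from every deployment, saturated or not, and that this is tight in the worst case. For strategies that keep the network saturated, we find the minimum number of rounds exactly. By leaving green time unused, all queues can be brought to length $k$, and we determine the time this takes on every deployment up to a constant factor. Next, we give a memoryless local rule that uses only the four queues at a node. Provided the network stays saturated, it reaches $\phi+1$ in $O(\sigma n^{3/4})$ rounds and $\phi$ in $O(\sigma n^{3/4}+\min\{1,\sigma\}n)$ rounds. With a round counter and messages between neighbors, the latter bound holds for every deployment.
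\end{abstract}

\section{Introduction}

Agents that patrol crossing routes must take turns at the intersections, and a switch that shortens one queue lengthens others. Aliasgari, Englert and Morales-Ponce~\cite{AEM} study this effect in a $\sqrt n\times\sqrt n$ torus where every ring carries $k\sqrt n$ agents. A network is \emph{saturated} if every link holds at least two agents. While it is saturated, certain cycles of links, called \emph{conflict cycles}, can neither gain nor lose agents. The longest queue is then at least $\phi$, the largest average queue length of a conflict cycle, rounded up. For saturated networks, the main theorem of~\cite{AEM} gives a centralized algorithm that reaches the optimum in $O(\sigma n)$ rounds, where $\sigma$ is the standard deviation of the initial queue lengths. The number of rounds that is really needed is left open there.

We answer this question in the same model. From every deployment, the longest queue can be reduced to at most $\phi$ in $O(\sigma n^{3/4})$ rounds (Theorem~\ref{thm:main}), and some saturated deployments require $\Omega(\sigma n^{3/4})$ rounds (Theorem~\ref{thm:lower}). The gain comes from a simple trade-off. If $\phi$ is far above $k$, few agents lie above level $\phi$. If $\phi$ is close to $k$, no conflict path can carry a large surplus, because two ring segments close it into a conflict cycle. For strategies that preserve saturation, we obtain the exact minimum number of rounds (Theorem~\ref{thm:exact}). Without that restriction, the true optimum $k$ is always reachable, and we match upper and lower bounds for reaching it on every deployment up to a constant factor (Corollary~\ref{cor:instance}).

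Next, we consider local algorithms. The one in~\cite{AEM} assumes saturation and uses identifiers and the queue lengths at distance two. Its bound is $O(\sigma C_{max}^2)$ rounds. Here $C_{max}$ has to be read, as in the proof given there, as the length of the longest conflict cycle, which makes the bound $O(\sigma n^2)$; see Remark~\ref{rem:cmax}. We analyze a rule without memory, messages or identifiers. If the network stays saturated, it reaches $\phi+1$ in $O(\sigma n^{3/4})$ rounds and $\phi$ in $O(\sigma n^{3/4}+\min\{1,\sigma\}n)$ rounds (Theorem~\ref{thm:local}). The last bound is never worse than the \emph{centralized} bound of~\cite{AEM}. With a round counter and communication between neighbors, we remove the saturation assumption (Theorem~\ref{thm:localall}) and also reach $k$ in $O(k+\sigma n^{3/4}+\sqrt n)$ rounds (Theorem~\ref{thm:localk}).

\subsubsection*{Organization of the paper}

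Section~\ref{sec:model} fixes the model, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:potentials} describes conflicts by node potentials and proves the main estimate. The lower bounds are in Section~\ref{sec:lower}, the centralized strategies in Section~\ref{sec:central}, and the local algorithms in Section~\ref{sec:local}. Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

Let $m\ge4$ be even and $n=m^2$. The torus has nodes $v_{i,j}$, $i,j\in\mathbb Z_m$, and $2n$ links, which form $m$ horizontal and $m$ vertical directed rings. Adjacent parallel rings have opposite directions. We write $\suc(e)$ and $\pre(e)$ for the links after and before $e$ on its ring. Every ring carries $km$ agents, where $k\ge1$ is an integer.

The \emph{deployment} $W(r)$ lists the queue lengths $w_e(r)$ at the start of round $r=0,1,\dots$. In round $r$, each node gives its two incoming links green times $g_e(r)\in\{0,1,2\}$ that add up to $2$. As in~\cite{AEM},
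\[
w_e(r+1)=w_e(r)-\min\{g_e(r),w_e(r)\}+\min\{g_{\pre(e)}(r),w_{\pre(e)}(r)\}.
\]
A deployment is \emph{saturated} if all its queue lengths are at least $2$, and \emph{uniform} if they all equal $k$. A strategy is \emph{saturated} if every deployment it visits is saturated, including the first and the last.

A node uses the \emph{even split} if it gives one unit to each incoming link. If all nodes do so, then $w_e(r+1)\le\max\{w_e(r),1\}$, and a deployment without empty links does not change. Thus a bound $\theta\ge k$ on the queue lengths, once reached, can be kept forever.

\medskip\noindent\textbf{Problem Statement:} Given $W(0)$ and an integer $\theta\ge k$, find the least number $T(\theta)$ of rounds after which all queue lengths can be at most $\theta$, and a strategy that achieves it.\medskip

Quantities without a time argument refer to $W(0)$. Let $w_{\min}$ and $w_{\max}$ be the extreme queue lengths, and put
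\[
\sigma^2=\frac1{2n}\sum_e(w_e-k)^2,\qquad B=\sigma n^{3/4},\qquad\text{so that } B^2=mn\sigma^2 .
\]
For a list $X$ of links, $w(X)$ is the sum of their queue lengths, and $w(X)-\theta|X|$ is the \emph{$\theta$-excess} of $X$. A \emph{segment} is a possibly empty set of consecutive links of one ring. The \emph{discrepancy} $\Delta$ is the largest $k$-excess of a segment. The complement of a segment in its ring is a segment with the opposite $k$-excess. Hence every segment has $k$-excess in $[-\Delta,\Delta]$, and $k-\Delta\le w_e\le k+\Delta$ for all $e$.

\section{Related Work}\label{sec:related}

The model, the conflict cycles and the lower bound $\phi$ for saturated networks are due to~\cite{AEM}. An earlier version of that paper~\cite{MEA} introduces the idea of leaving green time unused in order to reach $k$, and presents a centralized strategy that converges in finitely many rounds. In that version green times are strictly positive, and the round length has to grow with $k$. We use the same idea with rounds of length two. The schedule and its round bounds are our contribution. We know of no later improvement of the bounds in~\cite{AEM}.

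The connection between node potentials, longest paths and maximum cycle means is classical; see Karp~\cite{Karp} and Schneider and Schneider~\cite{SS}. It also underlies the retiming of circuits by Leiserson and Saxe~\cite{LS}. Theorem~\ref{thm:exact} is an application of this method. We use two algorithmic facts. In a strongly connected digraph with $N$ nodes and $M$ arcs, the maximum cycle mean can be computed in $O(NM)$ operations~\cite{Karp}. If no cycle has positive weight, the Bellman--Ford algorithm finds the heaviest walk ending at each node within the same bound.

Gehrke, Plaxton and Rajaraman~\cite{GPR} analyze the rule by which a node of a ring passes a token to its successor whenever the successor has fewer. They show that it balances an $N$-node ring in $4\,\mathrm{OPT}+N$ synchronous steps, where $\mathrm{OPT}$ is the centralized optimum, and they also treat asynchronous rings. On a directed cycle our local rule is their rule, and Lemma~\ref{lem:trace} extends a bound of this form to general digraphs. The rule can also be seen as an integer, unit-step form of the one-sided matrix balancing operations of Schulman and Sinclair~\cite{SchS}, who study approximate balance of real weights. Replacing its maxima by sums gives a comparison of the max-pressure type~\cite{TE}.

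\section{Traffic Network Potentials}\label{sec:potentials}

In this section, we turn conflicts into walks of a digraph and bound the excess of these walks.

\begin{definition}[Conflict digraph]
The digraph $D$ is obtained from the torus by reversing every vertical link. We identify each link with its arc in $D$.
\end{definition}

Two consecutive links of a conflict path in~\cite{AEM} follow each other on a ring, enter a common node, or leave a common node. Such a path traverses the horizontal links in one sense and the vertical links in the other. It is therefore a walk of $D$, read forwards or backwards, and the conflict cycles are the closed walks of $D$ that repeat no arc. Every closed walk decomposes into simple cycles, so
\[
\phi=\max_{C}\left\lceil w(C)/|C|\right\rceil ,
\]
where $C$ ranges over the nonempty closed walks of $D$. Each ring is such a walk, so $\phi\ge k$.

The \emph{shift} $x_v(r)\in\{-1,0,1\}$ of a node $v$ is the green time of its horizontal incoming link minus one. Its \emph{potential} is $p_v(r)=\sum_{t<r}x_v(t)$.

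\begin{lemma}\label{lem:potential}
If $W(0),\dots,W(r-1)$ are saturated, then every arc $e=(u,v)$ of $D$ satisfies
\[
w_e(r)=w_e+p_u(r)-p_v(r).
\]
In particular, every closed walk of $D$ holds as many agents at time $r$ as at time $0$.
\end{lemma}

\begin{proof}
In a saturated round all green time is used. A horizontal link from $u$ to $v$ gains $1+x_u$ agents and loses $1+x_v$. A vertical link from $v$ to $u$ gains $1-x_v$ and loses $1-x_u$. In both cases the change is $x_u-x_v$.
\end{proof}

\begin{lemma}\label{lem:square}
Every arc of $D$ lies on a directed cycle of length four whose arcs belong to four different rings.
\end{lemma}

\begin{proof}
Start along the arc and change rings at every node. The first and third arcs lie on adjacent parallel rings, so they have opposite directions. The same holds for the second and fourth.
\end{proof}

For an integer $\theta\ge\phi$, let $\Lambda_\theta$ be the largest $\theta$-excess of a walk of $D$, and put $\Lambda=\Lambda_\phi$. The empty walk is allowed, so $\Lambda_\theta\ge0$.

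To account for saturation we use a second digraph. If $W(0)$ is saturated and $\theta\ge k$, let $D_\theta$ contain, for each arc $e=(u,v)$ of $D$, a \emph{forward} arc $(u,v)$ of weight $w_e-\theta$ and a \emph{backward} arc $(v,u)$ of weight $2-w_e\le0$. Let $\Gamma_\theta$ be the supremum of the weights of its walks. If $\Gamma_\theta$ is finite, then $\theta\ge\phi$ and $\Gamma_\theta\ge\Lambda_\theta$.

\begin{lemma}\label{lem:estimate}
Let $\theta\ge\phi$ be an integer.
\begin{enumerate}
\item $\Delta\le B/\sqrt2$.
\item $\Lambda_\theta\le2\Delta+2m(\theta-k)$ and $\Lambda_\theta\le2B$.
\item If $W(0)$ is saturated and $\Gamma_\theta$ is finite, then $\Gamma_\theta\le2B$.
\item If $w_{\min}\ge\Lambda_\theta+2$, then $\Gamma_\theta=\Lambda_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), assume $\Delta>0$ and take a segment of $l$ links with $k$-excess $\Delta$. The Cauchy--Schwarz inequality, applied to it and to its complement, gives
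\[
2n\sigma^2\ge\frac{\Delta^2}{l}+\frac{\Delta^2}{m-l}\ge\frac{4\Delta^2}{m}.
\]

We prove (2) and (3) together. Let $X$ be $\Lambda_\theta$ or $\Gamma_\theta$, and let $z=\theta-k\ge0$. Since $X$ is finite, no closed walk has positive weight, and $X$ is the weight of a simple path $P$, say from $a$ to $b$. Return from $b$ to $a$ in $D$ along one horizontal and one vertical segment. This return walk has at most $2m$ arcs and $k$-excess at least $-2\Delta$. Together with $P$ it forms a closed walk, so
\begin{equation}\label{eq:return}
X\le2\Delta+2mz .
\end{equation}
On the other hand, $4z(y-z)\le y^2$ for every real $y$. Apply this with $y=w_e-k$ to the forward arcs of $P$, which are distinct, and discard the backward arcs. We obtain
\begin{equation}\label{eq:square}
4zX\le\sum_e(w_e-k)^2=2n\sigma^2 .
\end{equation}
Multiplying~\eqref{eq:return} by $X$ and using~\eqref{eq:square} and (1),
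\[
X^2\le2\Delta X+mn\sigma^2\le\sqrt2\,BX+B^2 .
\]
Hence $X\le\frac12(\sqrt2+\sqrt6)B\le2B$.

For (4), a walk of $D_\theta$ with $j$ backward arcs splits into $j+1$ walks of $D$, each of weight at most $\Lambda_\theta$. Each backward arc has weight at most $-\Lambda_\theta$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We first give bounds that apply to a given deployment, and then construct the worst case.

\begin{lemma}\label{lem:lower}
Let $\theta\ge k$ be an integer.
\begin{enumerate}
\item $2T(\theta)$ is at least the $\theta$-excess of any segment. In particular, $T(k)\ge\Delta/2$.
\item If a saturated strategy makes all queue lengths at most $\theta$ in $T$ rounds, then $\Gamma_\theta\le2T$.
\item If $\phi>k$, then $T(k)\ge\max\{(k-1)/2,\ k-1-\Delta/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most two agents leave a segment in a round, which gives (1).

In (2), Lemma~\ref{lem:potential} gives $2\le w_e+p_u(T)-p_v(T)\le\theta$ for every arc $e=(u,v)$ of $D$. So every arc of $D_\theta$ has weight at most the potential of its head minus that of its tail. Sum along a walk and use $|p_v(T)|\le T$.

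In (3), the deployment at time $T=T(k)$ is uniform, so some closed walk has lost agents. By Lemma~\ref{lem:potential}, some link holds at most one agent at a time $r<T$. It holds at least $k-\Delta$ agents at time $0$ and $k$ at time $T$, and it changes by at most two per round. Thus $T-r\ge(k-1)/2$ and $r\ge(k-\Delta-1)/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every even $a$ with $2\le a\le k-2$, there is a saturated deployment with $\sigma=a/\sqrt{2m}$ and
\[
T(\phi)\ge\frac{am}{8}>\frac{\sigma n^{3/4}}{6}.
\]
\end{theorem}

\begin{proof}
On horizontal ring $0$, put $k+a$ agents on each of $m/2$ consecutive links, called \emph{heavy}, and $k-a$ on each of the others. All remaining links get $k$. Then $\sigma^2=a^2/(2m)$ and $B=am/\sqrt2$.

Let $f(v)$ be the cyclic distance between the column of $v$ and the column where the heavy segment starts. Each heavy arc increases $f$ by one, and no arc decreases it by more than one. So at most half of the arcs of a closed walk are heavy, and $\phi\le k+a/2$. The heavy segment has $\phi$-excess at least $am/4$, and Lemma~\ref{lem:lower}(1) applies.
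\end{proof}

\begin{remark}\label{rem:cmax}
The local theorem of~\cite{AEM} is stated with $C_{max}$ equal to the length of the longest conflict cycle \emph{of maximum average}. With that definition, no algorithm meets the bound $O(\sigma C_{max}^2)$.

To see this, take $m\ge26$ and $a$ divisible by $8$ in the construction above. Choose a four-cycle $Z$ of $D$ through an arc of horizontal ring $m/2$. Add $3a/4$ agents to each link of $Z$, taking them from another link of the same ring. A conflict cycle of length $l\ge24$ has average at most $k+a/2+3a/l\le k+5a/8$. A shorter one misses $Z$ or misses ring $0$, so its average is at most $k+3a/4$. Thus $\phi=k+3a/4$, and all conflict cycles with average above $\phi-1$ have fewer than $24$ links. Yet $\sigma\le a/\sqrt m$, and the heavy segment gives $T(\phi)\ge am/16\ge\sigma n^{3/4}/16$.

The proof in~\cite{AEM} lets $C_{max}$ be the length of the longest conflict cycle. Since $D$ is Eulerian, that length is $2n$.
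\end{remark}

\section{Minimizing the Longest Queue Length in Traffic Networks}\label{sec:central}

In this section, we give two strategies. The first keeps the network saturated. The second empties half of the links on purpose, and it is fast enough whenever the first is not available.

\begin{theorem}\label{thm:exact}
Let $W(0)$ be saturated and let $\theta\ge k$ be an integer. A saturated strategy can make all queue lengths at most $\theta$ if and only if $\Gamma_\theta$ is finite. The least number of rounds of such a strategy is then exactly
\[
\lceil\Gamma_\theta/2\rceil\le\lceil\sigma n^{3/4}\rceil .
\]
If $\theta\ge\phi$ and $w_{\min}\ge\Lambda_\theta+2$, then no strategy at all is faster, and $T(\theta)=\lceil\Lambda_\theta/2\rceil$.
\end{theorem}

\begin{proof}
The lower bound for saturated strategies is Lemma~\ref{lem:lower}(2), and the inequality is Lemma~\ref{lem:estimate}(3).

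Suppose $\Gamma_\theta$ is finite. Let $d_v\in[0,\Gamma_\theta]$ be the largest weight of a walk of $D_\theta$ ending at $v$. For an arc $e=(u,v)$ of $D$ we have $d_v\ge d_u+w_e-\theta$ and $d_u\ge d_v+2-w_e$. So $w_e^*=w_e+d_u-d_v$ lies in $[2,\theta]$. Choose the shifts so that
\[
p_v(r)=\min\{d_v,2r\}-r .
\]
This is possible because $p_v(0)=0$ and the increments belong to $\{-1,0,1\}$. The difference $p_u(r)-p_v(r)$ lies between $0$ and $d_u-d_v$. By Lemma~\ref{lem:potential} and induction on $r$, the length $w_e(r)$ lies between $w_e$ and $w_e^*$, so the network stays saturated. Once $2r\ge\Gamma_\theta$, we have $w_e(r)=w_e^*$.

If $w_{\min}\ge\Lambda_\theta+2$, then $\Gamma_\theta=\Lambda_\theta$ by Lemma~\ref{lem:estimate}(4). In fewer than $\Lambda_\theta/2$ rounds no queue can drop below $2$. A faster strategy would therefore be saturated, which is impossible.
\end{proof}

For the second strategy, we divide the links into two kinds. If $i+j$ is even, the horizontal link entering $v_{i,j}$ is a \emph{store} and the vertical one is a \emph{lane}. If $i+j$ is odd, the roles are exchanged. Since $m$ is even, stores and lanes alternate along every ring. A node \emph{opens} $b$ if it gives green time $b$ to its store and $2-b$ to its lane. While the lanes are empty, each node can release any number of agents up to two from its store without affecting the crossing ring.

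\begin{theorem}\label{thm:uniform}
Every deployment satisfies $T(k)\le k+\frac32\Delta+2$.
\end{theorem}

\begin{proof}
The strategy has three phases.

\emph{Draining.} All nodes open $0$ for $\lceil(k+\Delta)/2\rceil$ rounds. No agent enters a lane, and every lane empties into the store that follows it.

\emph{Transferring.} All rings are treated at the same time. Fix one, and let $c_1,\dots,c_{m/2}$ be the current lengths of its stores in cyclic order. Their average is $2k$, so there are integers $y_i$ with $y_i-y_{i-1}=c_i-2k$ cyclically and $\min_iy_i=0$. Each $y_i$ is the initial $k$-excess of a segment, so $y_i\le\Delta$. We say that the ring is at \emph{level} $h$ if its lanes are empty and store $i$ holds
\[
2k+\min\{y_i,h\}-\min\{y_{i-1},h\}
\]
agents. After draining, it is at level $2\lceil\Delta/2\rceil$.

At level $h\ge2$, the node at the end of store $i$ opens $b_i=\min\{y_i,h\}-\min\{y_i,h-2\}$. If $b_i>0$, then $b_i=2+\min\{y_i,h\}-h$, which is at most the length of the store. So exactly $b_i$ agents enter the next lane. In the following round all nodes open $0$, and these agents enter store $i+1$. The ring is now at level $h-2$. After $2\lceil\Delta/2\rceil$ rounds, all lanes are empty and all stores hold $2k$ agents.

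\emph{Refilling.} If $k$ is odd, all nodes open $1$ for one round. This puts one agent in each lane, since the lanes have nobody to release. Then, whatever the parity of $k$, all nodes open $2$ for $\lfloor k/2\rfloor$ rounds. The deployment is now uniform.

The total is $\lceil(k+\Delta)/2\rceil+2\lceil\Delta/2\rceil+\lceil k/2\rceil\le k+\frac32\Delta+2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
From every deployment, all queue lengths can be made at most $\phi$, and kept so, in $O(\sigma n^{3/4})$ rounds. More precisely, $T(\phi)\le4\sigma n^{3/4}+3$. The strategy is computed with $O(n^2)$ arithmetic operations at the start and $O(n)$ per round.

For $k\ge4$ and $s\ge\sqrt2\,n^{-1/4}$, the maximum of $T(\phi)$ over all deployments with $\sigma\le s$ is
\[
\Theta\big(\min\{s\,n^{3/4},\ k\sqrt n\}\big).
\]
\end{theorem}

\begin{proof}
If $w_{\min}\ge\Lambda+2$, Theorem~\ref{thm:exact} gives $T(\phi)=\lceil\Lambda/2\rceil$. Otherwise $k\le w_{\min}+\Delta\le\Lambda+\Delta+1$, and we use Theorem~\ref{thm:uniform}. In both cases, Lemma~\ref{lem:estimate} gives
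\begin{equation}\label{eq:main}
T(\phi)\le\Lambda+\tfrac52\Delta+3\le4B+3 .
\end{equation}
A uniform deployment needs no rounds, and any other has $B\ge\sqrt2\Delta\ge\sqrt2$. So the bound is $O(B)$.

Karp's algorithm finds $\phi$, and the Bellman--Ford algorithm finds $\Lambda$ and the values $d_v$, in $O(n^2)$ operations. The values $\Delta$ and $y_i$ come from prefix sums. After that, each green time takes a constant number of operations.

For the last statement, Theorem~\ref{thm:uniform} and $\Delta\le km$ give $T(\phi)\le T(k)=O(k\sqrt n)$. For the lower bound, apply Theorem~\ref{thm:lower} with the largest even $a\le\min\{s\sqrt{2m},k-2\}$.
\end{proof}

\begin{corollary}\label{cor:instance}
For every deployment, $T(k)=\Theta(\Delta)$ if $\phi=k$, and $T(k)=\Theta(k+\Delta)$ if $\phi>k$. The implied constants are absolute.
\end{corollary}

\begin{proof}
We may assume $\Delta\ge1$. The lower bounds follow from Lemma~\ref{lem:lower}(1) and (3). If $\phi>k$, the upper bound is Theorem~\ref{thm:uniform}. If $\phi=k$, then $\Lambda\le2\Delta$ by Lemma~\ref{lem:estimate}(2), and~\eqref{eq:main} applies.
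\end{proof}

\section{Local Algorithm}\label{sec:local}

We begin with a rule in which a node compares its four queues and remembers nothing.

\begin{algo}[each node, in each round]\label{alg:rule}
Let $\alpha$ be the larger of the horizontal incoming and vertical outgoing queue lengths. Let $\beta$ be the larger of the horizontal outgoing and vertical incoming queue lengths. If $\alpha>\beta$, give both units of green time to the horizontal incoming link. Otherwise, use the even split.
\end{algo}

The analysis allows a form of asynchrony. In each round an arbitrary set of nodes is \emph{awake} and applies the rule, while the others use the even split. A \emph{sweep} is an interval of rounds in which every node is awake at least once. Sweeps are counted as disjoint intervals, so in the synchronous model each round is a sweep.

By Lemma~\ref{lem:potential}, in a saturated network the rule is the following \emph{firing process} on $D$. An awake node \emph{fires} if its heaviest incoming arc is strictly heavier than its heaviest outgoing arc. Firing subtracts one from each of its incoming arcs and adds one to each of its outgoing arcs. The firings of a round are simultaneous. We analyze this process on a general digraph.

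\begin{lemma}\label{lem:trace}
Let $H$ be a finite digraph with integer arc weights in which every node has an incoming and an outgoing arc. Let $\theta$ be an integer such that no closed walk has positive $\theta$-excess. For the initial weights, let $L$ be the largest $\theta$-excess of a walk. Let $\ell$ be the largest number of arcs of a simple path with positive $\theta$-excess, or $0$ if there is none. At all times after $2L+\ell$ sweeps of the firing process, every weight is at most $\theta$.
\end{lemma}

\begin{proof}
Subtracting $\theta$ from all weights does not affect the process, so assume $\theta=0$. Let $x_v(r)=1$ if $v$ fires in round $r$, and $x_v(r)=0$ otherwise. As before, $p_v(r)=\sum_{t<r}x_v(t)$. Write $w(P,r)$ for the weight of a walk $P$ at time $r$. If $P$ goes from $a$ to $b$, then $w(P,r+1)=w(P,r)+x_a(r)-x_b(r)$.

Suppose that some arc has positive weight at time $T$. We trace it back in time. Let $P_T$ consist of this arc. We construct walks $P_{T-1},\dots,P_0$ such that the first arc of $P_r$ has positive weight at time $r$. Let $P_{r+1}$ go from $a$ to $b$. We obtain $P_r$ in two steps, in which all weights are taken at time $r$.

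\emph{The start.} The first arc of $P_{r+1}$ has weight at least $1-x_a(r)$. If $a$ does not fire, let $P'=P_{r+1}$. If $a$ fires, its heaviest incoming arc has weight at least $1$, and we \emph{prepend} that arc to obtain $P'$. In both cases the first arc of $P'$ is positive, and
\[
w(P',r)\ge w(P_{r+1},r)+x_a(r)=w(P_{r+1},r+1)+x_b(r).
\]

\emph{The end.} If $b$ is not awake, let $P_r=P'$. Otherwise one of three cases occurs.
\begin{enumerate}
\item[(i)] The node $b$ fires. Let $P_r=P'$.
\item[(ii)] The node $b$ does not fire and the last arc of $P'$ is positive. Then $b$ has a positive outgoing arc, and we append it.
\item[(iii)] The node $b$ does not fire and the last arc of $P'$ is not positive. We delete this last arc. The first arc is positive, so it remains.
\end{enumerate}

We always have $w(P_r,r)\ge w(P_{r+1},r+1)$, with a gain of at least one in cases (i) and (ii). Let $N_1,N_2,N_3$ count the three cases, and let $J$ count the prepended arcs. Then
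\[
1+N_1+N_2\le w(P_0,0)\le L
\qquad\text{and}\qquad
1\le|P_0|=1+J+N_2-N_3 .
\]
It follows that $N_1+N_2+N_3\le2(L-1)+J$. The end node of the walk changes only in a round in which it is awake, so every sweep contains a round of type (i), (ii) or (iii). Hence at most $2(L-1)+J$ sweeps fit before time $T$, and it remains to prove $J\le\ell$.

Assume $J\ge1$. Let $r_1>\dots>r_J$ be the rounds in which an arc was prepended, and let $e_j=(a_{j+1},a_j)$ be the arc prepended in round $r_j$. Put $r_{J+1}=-1$ and $\pi_j=p_{a_j}(r_j+1)$, so that $\pi_{J+1}=0$. For $j\le J$, the node $a_j$ fires in round $r_j$, and $a_{j+1}$ does not fire strictly between rounds $r_{j+1}$ and $r_j$. Therefore
\[
1\le w_{e_j}(r_j)=w_{e_j}(0)+\pi_{j+1}-(\pi_j-1),
\qquad\text{that is,}\qquad
w_{e_j}(0)\ge\pi_j-\pi_{j+1}.
\]
If $a_i=a_j$ with $i<j\le J+1$, then $\pi_i>\pi_j$, because this node fires in round $r_i>r_j$. The closed walk $e_{j-1},\dots,e_i$ would then have positive initial weight, which is excluded. So $e_J,\dots,e_1$ is a simple path of initial weight at least $\pi_1\ge1$, and $J\le\ell$.
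\end{proof}

\begin{theorem}\label{thm:local}
Run Algorithm~\ref{alg:rule}, and suppose that the network stays saturated. Then the longest queue length never increases. It is at most $\phi+1$ after $3\Lambda\le6\sigma n^{3/4}$ sweeps, and it equals $\phi$ after at most
\[
2\Lambda+\min\{1,2\sigma\}\,n\ \le\ 4\sigma n^{3/4}+\min\{1,2\sigma\}\,n
\]
sweeps. The network does stay saturated if $4w_{\min}-3w_{\max}\ge2$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:trace} from any time, with $\theta$ equal to the current longest queue length. Then $L=\ell=0$, so this length never increases. By Lemma~\ref{lem:potential}, it never falls below $\phi$. Also, $\Lambda\le2B$ by Lemma~\ref{lem:estimate}.

For $\theta=\phi+1$ we have $L\le\Lambda$. A path $Q$ with positive $\theta$-excess satisfies $|Q|<w(Q)-\phi|Q|\le\Lambda$. So $\ell\le\Lambda$, and $3\Lambda$ sweeps suffice.

Now let $\theta=\phi$, and first suppose $\phi>k$. A simple path $Q$ with positive $\phi$-excess has fewer than $n$ arcs, and
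\[
|Q|<w(Q)-k|Q|\le\sum_e|w_e-k|\le2n\sigma .
\]
Thus $\ell\le\min\{1,2\sigma\}n$, as required.

Suppose instead that $\phi=k$. We may assume that $W(0)$ is not uniform. Then $\sigma\ge1/m$, so $2m\le\min\{1,2\sigma\}n$, and it is enough to show that $2\Lambda+2m$ sweeps suffice. Let $d_v$ be the largest $k$-excess of a walk of $D$ ending at $v$. The inequalities $w_e-k\le d_v-d_u$, for $e=(u,v)$, add up to an equality on each ring. So they are all equalities. Put $\rho_v(r)=d_v-\min_ud_u-p_v(r)$. Then $0\le\rho_v(0)\le\Lambda$ and
\[
w_e(r)-k=\rho_v(r)-\rho_u(r).
\]
As long as all these values are nonnegative, a node with $\rho_v=0$ does not fire. So they stay nonnegative, they never increase, and some node $o$ has $\rho_o=0$ at all times.

Let $\delta_v\le2m$ be the distance from $o$ to $v$ in $D$. We claim that after $s$ sweeps
\[
\rho_v\le\max\{0,\ \Lambda-\lfloor(s-\delta_v)/2\rfloor\}.
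\]
This holds for $s=0$. From $s$ to $s+1$, the bound changes only if $s-\delta_v$ is odd and its value $h$ is positive, and then it drops by one. Suppose that $\rho_v=h$ when $v$ is awake in sweep $s+1$. Then $v\ne o$. By induction, its predecessor $u$ on a shortest path from $o$ has $\rho_u\le h-1$. Every out-neighbor $v'$ has $\delta_{v'}\le\delta_v+1$, and hence $\rho_{v'}\le h$. So $v$ has an incoming arc heavier than $k$ and no outgoing arc heavier than $k$, and it fires. This proves the claim. After $2\Lambda+2m$ sweeps all $\rho_v$ vanish, and the deployment is uniform.

Finally, suppose that $4w_{\min}-3w_{\max}\ge2$ and that the network is saturated before time $r$. At time $r$, the four-cycle through a link $e$ given by Lemma~\ref{lem:square} still holds at least $4w_{\min}$ agents. Each of its other three links holds at most $w_{\max}$. So $w_e(r)\ge2$, and saturation follows by induction.
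\end{proof}

By Lemma~\ref{lem:lower}(2), every saturated strategy needs at least $\Lambda/2$ rounds to reach $\phi$. So if $\mathrm{OPT}$ is the number of rounds of any such strategy, the synchronous rule reaches $\phi+1$ within $6\,\mathrm{OPT}$ rounds and $\phi$ within $4\,\mathrm{OPT}+n$ rounds, provided it keeps the network saturated.

Next, we give a local version of Theorem~\ref{thm:uniform}. From now on the system is synchronous. Each node knows the round number and which of its incoming links is its store. It can read the queue lengths within distance two and send one bit per round to its four neighbors. It has no identifier and does not know $n$, $k$ or $\sigma$.

\begin{algo}[each node, with store $e$]\label{alg:epochs}
For $\tau=1,41,41^2,\dots$, run an \emph{epoch} of $5\tau$ rounds with the following stages.
\begin{enumerate}
\item ($\tau$ rounds.) At the start, set a flag if the four incident queue lengths are not all equal, and clear it otherwise. In each round, use the even split, and set the flag if a neighbor has set it. A node that ends this stage without a flag uses the even split for the rest of the epoch.
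\item ($\tau$ rounds.) Open $0$.
\item ($\tau$ pairs of rounds.) In the first round of a pair, open $1$ if $e$ holds more agents than $\suc(\suc(e))$, and open $0$ otherwise. In the second round, open $0$.
\item ($\tau$ rounds.) Open $2$ if the current value of $w_e-w_{\suc(e)}$ is a positive multiple of $4$, and open $1$ otherwise.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:localk}
From every deployment, Algorithm~\ref{alg:epochs} reaches the uniform deployment and keeps it after
\[
O(k+\Delta+\sqrt n)=O(k+\sigma n^{3/4}+\sqrt n)
\]
rounds. This remains true if the nodes behave arbitrarily in the epochs that start before round $m$.
\end{theorem}

\begin{proof}
Consider the first epoch with $\tau\ge4\Delta+8m+k$. It starts at time $t_0=(\tau-1)/8\ge m$ and ends before time $6\tau=O(k+\Delta+m)$. An epoch that starts in the uniform deployment sets no flag and changes nothing. So it suffices to show that this epoch ends in the uniform deployment, and we may assume that it does not start there. Then some node sets its flag. The undirected torus has diameter $m$, so all nodes have a flag at the end of Stage 1.

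Any round increases the discrepancy by at most $2$. At time $t_0$ it is therefore at most $\Delta'=\Delta+\tau/4\le\tau/2-2m$. Stage 1 does not increase it. Indeed, under the even split a segment gains at most one agent, and it loses one unless its last link is empty. In the latter case, the segment without its last link had a $k$-excess larger by $k\ge1$.

Stage 2 empties all lanes, because $k+\Delta'\le2\tau$. The stores of a ring then have average length $2k$, and any run of consecutive stores has $2k$-excess at most $\Delta'$. Regard these stores as the arcs of a directed cycle of length $m/2$. Each pair of rounds of Stage 3 performs one round of the firing process on this cycle and leaves the lanes empty. Apply Lemma~\ref{lem:trace} with $\theta=2k$. Since $2\Delta'+m/2\le\tau$, all stores hold exactly $2k$ agents at the end of the stage.

Stage 4 now performs the refilling phase of Theorem~\ref{thm:uniform} in $\lceil k/2\rceil\le\tau$ rounds, and continues with the even split.
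\end{proof}

The term $\sqrt n$ is necessary for a deterministic algorithm in which information travels a bounded distance per round. Put $k+1$ and $k-1$ agents on two opposite links of one ring, and $k$ on all other links. Compare this with the deployment in which the two values are exchanged. For $\Omega(m)$ rounds, two nodes of that ring lying midway between these links, one on each side, pass the same numbers of agents in both executions. The loads of a segment between them differ by two, so one of the executions is not yet uniform.

Combining the two algorithms removes both the saturation assumption and the dependence on $k$.

\begin{theorem}\label{thm:localall}
Suppose that, in addition, each node can store two queue lengths and send them to its neighbors in every round. Then there is a local algorithm that, from every deployment, makes all queue lengths at most $\phi$ and keeps them so after
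\[
O\big(\sigma n^{3/4}+\min\{1,\sigma\}\,n\big)
\]
rounds.
\end{theorem}

\begin{proof}
Each node keeps the smallest and the largest \emph{initial} queue length that it has heard of, $\mu$ and $M$, and exchanges them with its neighbors. It runs Algorithm~\ref{alg:rule} as long as $4\mu-3M\ge2$. When this condition fails, it switches for good to Algorithm~\ref{alg:epochs}, using the even split until an epoch starts. A uniform deployment never changes, so assume that $W(0)$ is not uniform. Then $\Delta\ge1$ and $\sqrt n\le\min\{1,\sigma\}n$.

If $4w_{\min}-3w_{\max}\ge2$, no node ever switches, and Theorem~\ref{thm:local} applies. Otherwise, all nodes have switched by round $m$. In this case $4(k-\Delta)-3(k+\Delta)\le1$, so $k\le7\Delta+1$. By Theorem~\ref{thm:localk}, all queue lengths equal $k\le\phi$ after $O(\Delta+\sqrt n)$ rounds, and $\Delta\le\sigma n^{3/4}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

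We have shown that $O(\sigma n^{3/4})$ rounds suffice to bring the longest queue of a torus down to the conflict cycle bound, and that this is the best possible in terms of $\sigma$ and $n$. The optimal number of rounds is determined exactly for saturated strategies, and up to a constant factor for reaching the uniform deployment. Our local bound for $\phi$ carries an additional term of at most $O(n)$, and we do not know whether a memoryless rule can reduce it to $O(\sqrt n)$. The asynchrony in Theorem~\ref{thm:local} lets a switch fall back on the even split; switches that run on independent clocks are not covered. It would also be interesting to know whether $T(k)$ can be computed exactly in polynomial time.

\end{document}
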